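# A Short Convergence Proof for a Branch and Bound Method for the Sum of Linear Ratios Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang proposed a branch and bound algorithm for minimizing a sum of linear ratios with real coefficients over a nonempty polytope on which all numerators and denominators are positive. We give a short, self-contained proof of their convergence theorem that estimates no relaxation error. The relaxation depends continuously on the rectangle and is exact when the rectangle is a point, and convergence follows from this and one chain of inequalities. The proof holds with or without their deleting rule, and it also gives finite termination for every positive tolerance. If positivity fails elsewhere in the initial rectangle, the original relaxation is undefined; the same proof then applies after a truncation of the interval bounds.

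## 1. Introduction

The sum of linear ratios problem (SLRP) is

$$
v=\min_{x\in\Lambda} f(x),\qquad f(x)=\sum_{i=1}^p\gamma_i\frac{g_i(x)}{h_i(x)},\qquad \Lambda=\{x\in X^0\mid Ax\le b\}. \tag{1}
$$

Here $X^0\subset\mathbb R^n$ is a compact rectangle, $\Lambda\ne\emptyset$, the $\gamma_i$ are real numbers of any sign, and the affine functions $g_i,h_i$ are positive on $\Lambda$.

The problem arises in cluster analysis [1] and bond portfolio optimization [2], and it is NP-hard [3]. Methods for it include parametric simplex algorithms [4], image space search [5], and branch and bound [6, 7].

This paper concerns the main theorem of Wang and Zhang [7, Theorem 3], which states that their algorithm converges. Their proof splits the objective, written in logarithmic variables, into a difference of convex functions. It then treats two relaxation errors separately, one of them by a theorem from [8], and finally passes to a nested subsequence of rectangles. General convergence results [9–11] can replace the last step, but they require a separate proof that the relaxation error vanishes.

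Our aim is to prove the whole theorem without that error analysis. The proof has three features:

1. The relaxation is put in a closed form whose validity follows from the scalar Taylor formula and the concavity of the logarithm.
2. Both error estimates are replaced by evaluating this form on a one-point rectangle.
3. Neither nested subsequences nor monotone lower bounds are used.

The relaxation, the deleting rule, and the algorithm are due to [7]. The general ideas we use are also known. Following a fixed minimizer through the tree is standard; see the proof of [10, Theorem 5.1]. Shrinking of the selected boxes and continuity of bounds in the box are familiar from interval methods [12]. Exactness on degenerate boxes appears in the theory of McCormick relaxations [13]. Our contribution is to show that these ideas make the error analysis in [7] unnecessary. No result from these works is assumed below.

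Section 2 treats the relaxation, and Section 3 states the algorithm and proves its convergence. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. Linear Relaxation of SLRP

Fix $\mu>0$ such that $g_i,h_i\ge\mu$ on $\Lambda$ for all $i$. For a rectangle $X=[\underline x,\bar x]\subseteq X^0$ that meets $\Lambda$, put

$$
gl_i=\max\{\mu,\min_X g_i\},\quad gu_i=\max_X g_i,\qquad
hl_i=\max\{\mu,\min_X h_i\},\quad hu_i=\max_X h_i. \tag{2}
$$

There is no $\mu$ in [7], and the logarithms used there exist only if all $g_i,h_i$ are positive on the whole of $X^0$. In that case we take $\mu$ to be their least value on $X^0$, so that (2) gives exactly the bounds of [7]. In the remaining case, the truncation makes the method well defined.

Throughout this section, $x\in X\cap\Lambda$.

### 2.1. First-Part Relaxation

The number $y_i=\ln g_i(x)-\ln h_i(x)$ lies in the interval

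$$
[\underline y_i,\bar y_i]=[\ln(gl_i/hu_i),\ \ln(gu_i/hl_i)].
$$

(We read [7, Eq. (4)] with this crosswise pairing, which is needed for the interval to contain $y_i$.) Let $m_i$ be the midpoint of the interval and $r_i$ its half-length, and set

$$
\beta_i=\gamma_ie^{m_i},\qquad \lambda=\max_i|\gamma_i|\,\max_i e^{\bar y_i}+0.1.
$$

The second derivative of $t\mapsto\gamma_ie^t$ has absolute value at most $\lambda$ on the interval. Taylor's formula at $m_i$ therefore gives

$$
\gamma_i\frac{g_i(x)}{h_i(x)}=\gamma_ie^{y_i}\ \ge\ \beta_i(1+y_i-m_i)-\frac\lambda2r_i^2. \tag{3}
$$

### 2.2. Second-Part Relaxation

For $0<l\le u$, let

$$
K=\int_0^1\frac{d\theta}{l+\theta(u-l)}.
$$

This is positive and continuous in $(l,u)$. It equals $(\ln u-\ln l)/(u-l)$ if $l<u$, and $1/l$ if $l=u$. The logarithm lies above its chord and below its tangent of slope $K$:

$$
\ln l+K(t-l)\ \le\ \ln t\ \le\ Kt-1-\ln K\qquad(l\le t\le u). \tag{4}
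$$

Both inequalities are equalities when $l=t=u$.

Let $G_i^-(x)$ and $G_i^+(x)$ be the left and right sides of (4) for $(l,t,u)=(gl_i,g_i(x),gu_i)$. Define $H_i^\pm(x)$ from $h_i$ in the same way, and put

$$
\ell_i=\begin{cases}G_i^--H_i^+,&\gamma_i\ge0,\\ G_i^+-H_i^-,&\gamma_i<0.\end{cases}
$$

The relaxation of $f$ on $X$ is the affine function

$$
f_X(x)=\sum_{i=1}^p\Big[\beta_i\big(1+\ell_i(x)-m_i\big)-\frac\lambda2r_i^2\Big]. \tag{5}
$$

This is the function $f^l$ of [7]. Indeed, with $\Phi(y)=\sum_i\gamma_ie^{y_i}+\frac\lambda2\|y\|^2$, that function is

$$
\sum_i\beta_i\ell_i(x)+\Phi(m)-\nabla\Phi(m)^Tm+\frac\lambda2\sum_i\underline y_i\bar y_i,
$$

and substituting $\underline y_i\bar y_i=m_i^2-r_i^2$ gives (5).

Let RLP$(X)$ be the linear program of minimizing $f_X$ over $X\cap\Lambda$. Write $LB(X)$ for its value and $z(X)$ for the solution computed. If $X\cap\Lambda=\emptyset$, set $LB(X)=+\infty$. We measure the size of a rectangle by $s(X)=\sum_j(\bar x_j-\underline x_j)$.

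**Theorem 1.** *For rectangles $X\subseteq X^0$ that meet $\Lambda$, the following hold.*

*(a) $f_X\le f$ on $X\cap\Lambda$.*

*(b) For every $\eta>0$ there is $\delta>0$ such that $f-f_X<\eta$ on $X\cap\Lambda$ whenever $s(X)<\delta$.*

*Proof.* (a) Since $\beta_i$ has the sign of $\gamma_i$, (4) gives $\beta_iy_i\ge\beta_i\ell_i(x)$. Insert this in (3) and sum over $i$.

(b) Regard $f(x)-f_X(x)$ as a function $E$ on the compact set

$$
\{(\underline x,\bar x,x)\in X^0\times X^0\times\Lambda\mid \underline x\le x\le\bar x\}.
$$

The four bounds (2) are continuous and at least $\mu$ on this set, and the case in the definition of $\ell_i$ does not depend on $X$. Hence $E$ is continuous.

If $s(X)=0$, then $X=\{x\}$, so $r_i=0$ and $\ell_i(x)=y_i=m_i$. Thus $f_X(x)=\sum_i\gamma_ie^{y_i}=f(x)$, that is, $E=0$. The continuous function $s$ is therefore positive on the compact set $\{E\ge\eta\}$, and so it is bounded below there by some $\delta>0$. ∎

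We next recall the deleting rule of [7]. Write $f_X(x)=\alpha_0+\sum_j\alpha_jx_j$, and let $UB\ge v$. For an index $q$, the rule removes the points of $X$ with

$$
\alpha_0+\alpha_qx_q+\sum_{j\ne q}\min\{\alpha_j\underline x_j,\alpha_j\bar x_j\}>UB.
$$

What remains is a rectangle, possibly empty. A removed feasible point satisfies $f(x)\ge f_X(x)>UB\ge v$, so the rule removes no global minimizer.

## 3. Algorithm and Its Convergence

### 3.1. Branching Rule

A rectangle $X$ is cut at the midpoint of a longest edge. Each half that meets $\Lambda$ may then, optionally, be reduced by the deleting rule with the current upper bound. The resulting nonempty rectangles are the *children* of $X$. Together they contain every global minimizer that lies in $X$.

A longest edge has length at least $s(X)/n$, so each child has size at most $(1-\frac1{2n})s(X)$. At depth $d$ the tree thus has at most $2^d$ nodes, each of size at most $(1-\frac1{2n})^ds(X^0)$. Consequently,

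$$
\text{for each }\delta>0,\text{ only finitely many nodes have size at least }\delta. \tag{6}
$$

### 3.2. Algorithm Statement

**Step 1.** Fix $\varepsilon\ge0$ and solve RLP$(X^0)$. Put $x^0=z(X^0)$, $UB_0=f(x^0)$, $Q_0=\{X^0\}$, and $k=0$.

**Step 2.** If $Q_k=\emptyset$, put $LB_k=UB_k$. Otherwise select $X^k\in Q_k$ with the least lower bound, and put $LB_k=LB(X^k)$ and $z^k=z(X^k)$. If $UB_k-LB_k\le\varepsilon$, stop and return $x^k$.

**Step 3.** Replace $X^k$ by its children and solve RLP for each of them. Among $x^k$ and the new solutions, let $x^{k+1}$ have the least value of $f$. Put $UB_{k+1}=f(x^{k+1})$.

**Step 4.** Discard all nodes with $LB(X)\ge UB_{k+1}$. The remaining nodes form $Q_{k+1}$. Increase $k$ by one and return to Step 2.

These are the eight steps of [7] in condensed form. The preliminary feasibility test used there only removes rectangles that miss $\Lambda$, and Step 4 removes these as well.

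### 3.3. Convergence of the Algorithm

The following theorem contains [7, Theorem 3]. The points "generated along a branch" in that theorem may be understood as the best known points $x^k$ or as the relaxation solutions $z^k$, and we treat both.

**Theorem 2.** *Let the algorithm be applied to problem (1) under the assumptions of Section 1, with or without the deleting rule.*

*(i) If it stops at iteration $k$, then $x^k\in\Lambda$ and $f(x^k)\le v+\varepsilon$.*

*(ii) If it does not stop, then $LB_k$, $f(x^k)$, and $f(z^k)$ all tend to $v$, and $\varepsilon=0$. Every accumulation point of $\{x^k\}$ or $\{z^k\}$ is a global solution of SLRP. In particular, this holds along every infinite branch of the tree.*

*Proof.* We first show that $LB_k\le v$. We always have $LB_k\le UB_k$, by Theorem 1(a) for $k=0$ and by Steps 2 and 4 afterwards. So suppose that $UB_k>v$, and fix a global minimizer $x^*$. By Theorem 1(a), any node $X$ containing $x^*$ has $LB(X)\le v<UB_k$. Since the upper bounds do not increase, Step 4 has not yet discarded such a node. Branching passes $x^*$ to a child, so some node of $Q_k$ contains $x^*$. Hence $LB_k\le v$.

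(i) The point $x^k$ is feasible by construction, and at termination $f(x^k)\le LB_k+\varepsilon\le v+\varepsilon$.

(ii) The point $z^k$ was a candidate for the best known point when $X^k$ was created. Therefore

$$
f_{X^k}(z^k)=LB_k\ \le\ v\ \le\ f(x^k)\ \le\ f(z^k). \tag{7}
$$

No node is selected twice, so $s(X^k)\to0$ by (6). By Theorem 1(b), the difference between the two ends of (7) tends to zero. Thus every term of (7) tends to $v$.

Since $\Lambda$ is closed and $f$ is continuous on it, every accumulation point of $\{x^k\}$ or $\{z^k\}$ is feasible and has value $v$. The nodes of an infinite branch are all selected, so they form a subsequence of $\{X^k\}$. Finally, $\varepsilon<UB_k-LB_k\to0$ forces $\varepsilon=0$. ∎

## 4. Comparison with Earlier Proofs

The table shows what replaces each part of the proof in [7].

| Task | In [7] | Here |
|---|---|---|
| Validity of the first part | Hessian bound, convex splitting, tangent plane, and secants | Scalar Taylor formula (3) |
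| Error of the first part | Mean value theorem and norm estimates | Continuity and the case $X=\{x\}$ |
| Error of the second part | Cited from [8, Theorem 1] | No separate argument |
| Passage to the limit | Monotonicity of $LB_k$, a convergent subsequence, and a nested subsequence | The count (6) and the chain (7) |

Monotonicity of $LB_k$ is asserted in [7] without proof. It is not immediate, because the relaxation is rebuilt on each child and the bound of the parent is not inherited. Our argument does not need it.

The closest general arguments we know are those of Hager and Phan [10] and of Boyd, Ghosh, and Magnani [11]. The first proves an explicit error bound for its relaxation, assumes that nested sets shrink to a point, and reaches a contradiction along an infinite path. The second assumes that the gap between the bounds vanishes uniformly on small rectangles, and finds a small rectangle by controlling volumes and aspect ratios. To apply either to the present algorithm, one must still prove a form of Theorem 1. The proof above includes that step, and it needs no error bound, infinite path, or control of aspect ratios. The last point is why the deleting rule, which can produce very thin rectangles, requires no extra work.

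## 5. Concluding Remarks

The convergence theorem of [7] follows from three properties of the relaxation: it underestimates $f$, it is jointly continuous in the rectangle and the point, and it is exact on one-point rectangles. Its particular formula plays no further role. The proof is qualitative and gives no rate of convergence.
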